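# On Near Delay-Optimal Replication beyond NBU and NWU: Finite-State Service Times and Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicating a task on several servers shortens its service but delays other tasks. For arbitrary job arrivals, near delay-optimal replication policies are known when service times are New-Better-than-Used (NBU) or New-Worse-than-Used (NWU). This paper treats integer-valued service times and cancellation overheads with a finite-state description, which includes all such distributions with finite support. The servers may be heterogeneous and correlated.

We assume that the linear program for the service capacity has a unique solution, and that the resulting replication rule is aperiodic and returns to the all-idle state. We combine this rule with Fewest Unassigned Tasks first. For every sequence of $n$ jobs with at most $k_{\max}$ tasks each, the mean average delay is then within $K(1+\ln\min\{k_{\max},n\})$ of the optimum, where $K$ depends only on the servers. The optimum ranges over all causal non-preemptive policies, including those that know the future arrivals. We also bound the gaps for maximum lateness and, for equal job sizes, the $p$-norms of delay.

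Uniqueness cannot be dropped. For two independent servers with a particular two-point distribution, every non-anticipative policy has a worst-case gap of order at least $\sqrt{k_{\max}}$.

**Index Terms:** Queueing systems, replications, near delay optimality, service capacity, coupling.

## I. Introduction

A parallel job finishes only when its slowest task does, so large computer systems run extra copies of slow tasks [3]. Each copy occupies a server that could have started a waiting task. The scheduler must decide when this is worthwhile, usually without a reliable model of the traffic.

Sun, Koksal, and Shroff [1] obtained guarantees that need no traffic model. For NBU service times, their policies do not replicate while tasks are waiting, and are within an additive gap of the optimal mean average delay for every job sequence. For NWU service times and free cancellation, they showed that full replication is optimal under conditions on the job sizes. They asked what can be done for other distributions. A task that is usually fast but sometimes takes a fixed longer time already lies outside both classes.

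We answer this question for finite-state service times under a nondegeneracy condition, and show that the answer can be negative without it.

### A. Difficulty of Scheduling beyond NBU and NWU

The proofs in [1] couple two policies so that one keeps up with the other on every sample path. For other distributions, the rule with the highest long-run rate can be overtaken. A competitor may take an action with a worse mean and less risk. It may also repeat a risky action until it has a lucky streak, and then stop. What matters for delay is the competitor's lead since the start of a busy period. That starting time depends on later events, and a union bound over it gives a gap that grows with the horizon.

We split the lead into two parts. One is controlled conditionally on the entire run of the competitor, and the other conditionally on the entire run of our policy. Neither bound depends on the horizon. An exchange argument on jobs then shows that a lucky streak is useless if too much service was lost before it.

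### B. Summary of Main Results

Call a finite-state system *regular* if its capacity-achieving rule is unique, aperiodic, and returns to the all-idle state. For regular systems we prove the following, for all arrival times and against all causal non-preemptive policies.

- The gap in mean average delay is $O(1+\ln\min\{k_{\max},n\})$ (Theorem 2). For bounded job sizes it is a constant, at every load and horizon. It follows from exponential tail bounds on the completion times (Theorem 1).
- For jobs of equal size $k$, the gap in the normalized $p$-norm of delay is $O(p+\ln k)$ (Corollary 1).
- The gaps in mean maximum lateness and mean maximum delay are $O(1+\ln n)$ (Theorem 3).

Thus the replication rule can be chosen from the servers alone, and the priority rule from the delay metric alone.

Almost every system in a general family of correlated systems is regular (Proposition 1). On the other hand, if two capacity-achieving rules that return to the all-idle state have different variances, every non-anticipative policy has a worst-case gap of $\Omega(\sqrt{k_{\max}})$ (Theorem 4). Section VI gives such a system with two independent servers.

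All constants depend on the servers and may be large. The linear program is solved offline, and its size can be exponential in the number of servers.

### C. Organization of the Paper

Section II reviews earlier work and Section III gives the model. Sections IV and V state the results, Section VI works out an example, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Systems Work

Hedged requests [3] and task cloning [4] reduce delay in practice. A hedged request is sent only after the first copy has run for some time. Such age-dependent decisions lie between no replication and full replication, and are among the rules considered here.

### B. Theoretical Work

Optimal replication under NWU and NBU assumptions was studied in [5], [6]. The closest papers to ours are [1] and its companion [2]. We take from them the formulation, the anticipative benchmark, and the priority rules.

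For general distributions, Joshi and Wang [7] formulated throughput maximization as a Markov decision process and showed that adaptive replication can increase capacity. Our linear program is a slotted version of their formulation. A similar saturated model determines stability in [8]. Other delay results concern many-server limits [9], heavy traffic with Poisson arrivals [10], or the analysis of a fixed policy through its saturated system [11]. We know of no earlier additive gap for replications under arbitrary arrivals outside the NBU and NWU classes.

Several ingredients are borrowed. Schedules driven by a precomputed Markov chain appear in [12]. Comparing policies by their service over the last busy period is standard in queueing regret analysis [13]. Our coupling is Doeblin's classical one, restarted after each deviation, and its two conditional independence properties are known as bicausality [14]. The new steps are the use of both properties to remove the horizon, and the exchange argument in Lemma 1(b).

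## III. Model and Formulation

### A. Notations and Definitions

We write $x_{(i)}$ for the $i$-th smallest component of a vector, $x\wedge y=\min\{x,y\}$, and $x^+=\max\{x,0\}$. The letters $K\ge1$ and $c>0$ denote constants that depend only on the servers and may change from line to line.

### B. System Model

There are $m$ servers and $n$ jobs. Job $i$ has an integer arrival time $a_i$, a batch of $k_i$ tasks, and a due time $d_i$, where $0\le a_1\le\dots\le a_n$. The job parameters $\mathcal I=\{n,(a_i,k_i,d_i)_{i=1}^n\}$ are arbitrary and do not depend on the service process. Let $k_{\max}=\max_i k_i$.

A task is completed when one of its copies finishes. Its other copies are then *redundant* and may be cancelled. No other copy may be interrupted.

Decisions are made at the start of each slot $t=0,1,\dots$. The *configuration* $Y_t$ records:

- whether each server is idle, running a copy, or cancelling one, and for how long it has been busy;
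- which copies belong to the same task, and which are redundant.

It does not record the jobs to which the tasks belong. The system starts in the all-idle configuration $y_0$.

The *action* $A_t$ selects redundant copies to cancel. It also tells each free server to stay idle, start a new task, or replicate a task in service, possibly one just started. Let $r(y,v)$ be the number of new tasks started by action $v$ in configuration $y$. We assume:

**(A1)** There are finitely many configurations and actions. Given the whole past, $Y_{t+1}$ has law $p(\cdot\mid Y_t,A_t)$.

**(A2)** There is an $\ell_0$ such that, whatever the past and the policy, a task in service is completed within $\ell_0$ slots with probability at least $1/2$.

We may identify configurations that differ by a permutation of identical servers. We may also identify actions at $y$ that have the same $r$ and $p$.

These assumptions hold in the model of [1], with independent heterogeneous servers, if each service time and each nonzero overhead takes positive integer values and has finite support or an eventually geometric tail. They also allow correlation, since the set of servers that finish in a slot may have any law determined by $(Y_t,A_t)$.

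### C. Scheduling Policies

Let $\Pi$ be the set of causal, non-preemptive, possibly randomized policies that complete all jobs almost surely. A policy in $\Pi$ may know $\mathcal I$ in advance. It is *non-anticipative* if it uses no information on jobs that have not arrived.

A policy may start a *placeholder*, which occupies servers like a task but belongs to no job. Placeholders are counted in $r$. With independent servers a placeholder is only a random timer during which servers are held idle, so it is available in the model of [1].

**Remark 1.** With independent integer-valued durations, slotting costs at most one time unit. Take a continuous-time policy $\pi$ and real arrival times. Move each arrival and each action from its time $s$ to $\lfloor s\rfloor$, keeping all durations. Every finishing time moves to its integer part. At time $t$ the slotted scheduler has therefore seen everything that $\pi$ sees before $t+1$, and can compute the actions of $\pi$ in $[t,t+1)$. An action that has become void, such as replicating a completed task, is imitated by a timer.

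Delaying this schedule by one slot serves the arrival times $\lfloor a_i\rfloor+1$ and completes each job at most one unit later than $\pi$. Our upper bounds thus also hold against continuous-time policies. For integer arrival times the rounding preserves non-anticipativity, so the lower bound applies to them too.

### D. Delay Metrics

Let $C_i$ be the completion time of job $i$. Let $V_i\le C_i$ be the end of the slot in which its last task is started. Define

$$D_{\rm avg}=\frac1n\sum_i(C_i-a_i),\qquad L_{\max}=\max_i(C_i-d_i),\qquad \|D\|_p=\Big(\frac1n\sum_i\mathbb E(C_i-a_i)^p\Big)^{1/p}.$$

When $d_i=a_i$ for all $i$, $L_{\max}$ is the maximum delay.

### E. Service Capacity and Regularity

The *service capacity* $\mu$ is the value of the linear program

$$
\max_{\chi\ge0}\ \sum_{y,v}\chi(y,v)r(y,v)\quad\text{s.t.}\quad \sum_{y,v}\chi(y,v)=1,\quad \sum_v\chi(z,v)=\sum_{y,v}\chi(y,v)p(z\mid y,v)\ \ \forall z. \tag{1}
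$$

By (A2), $\mu>0$. Each extreme point of (1) is the stationary law of a deterministic map $\phi$ from configurations to actions on one of its recurrent classes $\mathcal R$ [15, Chs. 8–9]. We call this map, restricted to $\mathcal R$, a *rule*. Its *rate* is its objective value in (1). Its *variance* $\sigma^2(\phi)$ is the limit of $1/t$ times the variance of the number of tasks it starts in $t$ slots.

**Definition 1.** The system is **regular** if (1) has a unique optimal solution, and the chain of the corresponding rule is aperiodic and has $y_0\in\mathcal R$.

The last two requirements hold automatically if in every slot all busy servers can finish together. The next result shows that ties are exceptional when correlation is allowed.

**Proposition 1.** *Fix $m$ and record elapsed times up to a fixed cap. For each pair $(y,v)$, let the set of busy servers that finish in the slot have its own law with full support. For Lebesgue-almost every choice of these laws, the system is regular.*

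*Proof.* See Appendix C. ∎

We do not prove the corresponding statement within the smaller family of independent servers. There, regularity is checked by solving (1).

## IV. Replications in Centralized Queueing Systems

### A. Average Delay and Related Delay Metrics

**Definition 2.** A policy follows the **Capacity-achieving Replication (CR)** discipline if it always takes the action $\phi(Y_t)$ of a fixed optimal rule $\phi$ with $y_0\in\mathcal R$, and uses a placeholder only when no unassigned task is present.

Combining CR with Fewest Unassigned Tasks first gives policy FUT-CR.

> **Algorithm 1: FUT-CR.** Solve (1) offline to obtain $\phi$. In each slot $t$:
> 1. Observe $Y_t$ and take the action $\phi(Y_t)$.
> 2. Take each new task from an arrived job with the smallest positive number of unassigned tasks, breaking ties by job index.
> 3. If there is no such job, start a placeholder.

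The placeholders make the configuration process independent of the jobs. The policy is non-anticipative, but it is not work-conserving.

**Theorem 1.** *If the system is regular, there are constants $K$ and $c$ with the following property. For all $\mathcal I$ and $\pi\in\Pi$, the policies $P=\text{FUT-CR}$ and $\pi$ can be coupled so that, for all $x\ge0$,*

$$
\frac1n\sum_{i=1}^n\Pr\big[C_{(i)}(P)>C_{(i)}(\pi)+x\big]\le Kk_{\max}^2e^{-cx}, \tag{2}
$$

$$
\Pr\big[C_{(i)}(P)>C_{(i)}(\pi)+x\text{ for some }i\big]\le Kne^{-cx}. \tag{3}
$$

The right side of (2) does not involve $n$ or the arrival times. Bound (3) compares all symmetric increasing functions of the completion times at once, up to a shift by $x$. Integrating the two bounds gives the main result.

**Theorem 2.** *If the system is regular, then for all $\mathcal I$,*

$$
\mathbb E[D_{\rm avg}(\text{FUT-CR})]-\inf_{\pi\in\Pi}\mathbb E[D_{\rm avg}(\pi)]\le K\big(1+\ln(k_{\max}\wedge n)\big).
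$$

Additive gaps for other metrics that remain stable as $n$ grows were also left open in [1]. For equal job sizes, FUT is First-Come, First-Served, and we obtain the following.

**Corollary 1.** *If the system is regular and all jobs have size $k$, then for all arrival times, $p\ge1$, and $\pi\in\Pi$,*

$$\|D(\text{FUT-CR})\|_p\le\|D(\pi)\|_p+K(p+\ln k).$$

### B. Maximum Lateness and Maximum Delay

Policy EDD-CR is obtained by choosing, in Step 2 of Algorithm 1, the job with the earliest due time among those with unassigned tasks.

**Theorem 3.** *If the system is regular, then for all $\mathcal I$ and $\pi\in\Pi$ there is a coupling under which, for all $x\ge0$,*

$$\Pr\big[L_{\max}(\text{EDD-CR})>L_{\max}(\pi)+x\big]\le Kne^{-cx}.$$

*Hence the gap in mean maximum lateness is at most $K(1+\ln n)$.*

Setting $d_i=a_i$ gives the same result for maximum delay under First-Come, First-Served. Theorems 1–3 and Corollary 1 are proven in Appendix A.

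### C. Systems with Several Capacity-Achieving Rules

**Theorem 4.** *Suppose two optimal rules of (1), both with $y_0$ in their recurrent classes, have different variances. Then for all large $k$, all $n\ge k$, and every non-anticipative $\pi\in\Pi$, there is an instance with $n$ jobs and $k_{\max}\le k$ for which*

$$\mathbb E[D_{\rm avg}(\pi)]-\inf_{\pi'\in\Pi}\mathbb E[D_{\rm avg}(\pi')]\ge c\sqrt k .$$

*Proof.* See Appendix B. ∎

The reason is that one future job sequence rewards low variance, while another with the same past rewards high variance.

## V. Replications in Distributed Queueing Systems

Under the per-job data locality constraints of [1], the servers form disjoint groups and each job must be served by a prescribed group. Program (1) is then solved separately for each group, so its size depends only on the size of that group.

**Corollary 2.** *Suppose the groups serve independently and each is regular. Under per-job data locality constraints, running FUT-CR in every group achieves the bound of Theorem 2, with $K$ the largest of the constants of the groups.*

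*Proof.* Each group satisfies (A1) and (A2) with respect to the history of the whole system, so the proof of Theorem 2 applies to each group. Average the resulting bounds, weighted by the numbers of jobs. ∎

## VI. An Example

Consider two independent identical servers with free cancellation. A service time equals $1$ with probability $1-q$ and $4$ with probability $q\in(0,1)$. Its tail satisfies $\bar F(2)>\bar F(1)^2$ and $\bar F(4)<\bar F(2)^2$, so it is neither NBU nor NWU. We cancel redundant copies at once, since leaving one running can be imitated by idling.

Let $\gamma=1/(1+3q)$. Let $w(y)$ be the number of server-slots for which the servers stay busy in $y$ if nothing more is assigned. Put $h=-\gamma w$, and consider the slack

$$2\gamma+h(y)-r(y,v)-\sum_zp(z\mid y,v)h(z).$$

The objective value of any feasible $\chi$ is $2\gamma$ minus its mean slack. The slack of an action is the sum of the following contributions.

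| Part of the action | Contribution |
|---|---|
| Start a task on one server | $0$ |
| Leave a server idle | $\gamma$ |
| Start one task on both servers | $\gamma(1-3q+6q^2)>0$ |
| Replicate a task with $1$, $2$, or $3$ slots left | $\gamma$, $\ 2q\gamma$, or $(4q-1)\gamma$ |

Let $\phi_1$ be the rule that never replicates or idles. Let $\phi_2$ be the rule that replicates a task with three slots left, and otherwise starts new tasks. Between visits to $y_0$, rule $\phi_2$ starts exactly two tasks. This cycle lasts $1$ slot with probability $(1-q)^2$, $2$ slots with probability $2q(1-q)^2$, and $4$ slots otherwise. Its mean length is $1+3q-q(1-q)(1-4q)$.

- **For $q>1/4$,** only $\phi_1$ has zero slack, so the system is regular.
- **For $q=1/4$,** the optimal rules are exactly $\phi_1$ and $\phi_2$, with rate $8/7$. The service time has variance $27/16$, the cycle has variance $9/8$, and both have mean $7/4$. Renewal theory gives
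$$\sigma^2(\phi_1)=\frac{2\cdot27/16}{(7/4)^3}=\frac{216}{343},\qquad \sigma^2(\phi_2)=\frac{4\cdot9/8}{(7/4)^3}=\frac{288}{343}.$$
Hence Theorem 4 applies.
- **For $q$ slightly below $1/4$,** $\phi_2$ is faster than $\phi_1$. There are finitely many rules and their rates are continuous in $q$, so $\phi_2$ is the unique optimum and the system is regular. Here no replication and full replication both lose capacity.

The best gap achievable without anticipation is therefore at most logarithmic in $k_{\max}$ just on either side of $q=1/4$, and at least of order $\sqrt{k_{\max}}$ at that point.

## VII. Conclusion

In a regular finite-state system, maximizing throughput and serving the job with the fewest unassigned tasks is near delay-optimal for every job sequence. Without regularity, a gap logarithmic in the job size can be impossible.

We do not know whether the logarithms in Theorems 2 and 3 are necessary. Continuous service times, unbounded heavy tails, coding, and ties between rules of equal variance are not treated.

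## Appendix A: Sample-Path Method

The proof has three steps. Step 1 compares two deterministic sequences of service opportunities. Step 2 constructs the coupling. Step 3 shows that, at each fixed time, a condition of Step 1 holds with high probability. We write $k=k_{\max}$.

### A. Step 1: Sample-Path Orderings

A *supply* $S$ is a sequence of nonnegative integers, one for each slot. Its sum over slots $s,\dots,t-1$ is $S[s,t)$. A *schedule for $S$* starts in each slot at most the supplied number of tasks, taken from jobs that have arrived. Let $\nu_t(S)$ be the largest number of jobs for which a schedule can achieve $V_i\le t$.

We use three classical facts. The first is Hall's theorem. The other two follow from single-machine results by treating the units of supply as consecutive time steps of a preemptive machine.

- **(F1)** Given integer deadlines $e_i$, a set $J$ of jobs has a schedule with $V_i\le e_i$ for all $i\in J$ if and only if, for all $s\le t$, the jobs in $J$ with $a_i\ge s$ and $e_i\le t$ have total size at most $S[s,t)$.
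- **(F2)** FUT achieves $V_i\le t$ for $\nu_t(S)$ jobs, for every $t$ simultaneously [16], [17].
- **(F3)** EDD minimizes $\max_i(V_i-d_i)$ over all schedules for $S$ [18].

Fix $t$ and two supplies $S$ and $N$. Let $\mathcal J$ be the set of jobs with $a_i<t$. For $J\subseteq\mathcal J$, let $W_J(s)$ be the total size of the jobs in $J$ with $a_i\ge s$, and put $W=W_{\mathcal J}$. Let $\tau$ be the first maximizer of $W(s)-S[s,t)$ over $0\le s\le t$. It does not depend on $N$. Define

$$\Lambda[s,t)=N[s,t)-S[s,t),\qquad g=\max_{\tau\le s\le t}\Lambda[s,t)\ge0. \tag{4}$$

**Lemma 1.**

*(a) If $t'\ge t$ and $S[t,t')\ge g$, then $\nu_{t'}(S)\ge\nu_t(N)$.*

*(b) If $\Lambda[\tau,t)\le-kg$, then $\nu_t(S)\ge\nu_t(N)$.*

*Proof.* For $s<\tau$ and any $J\subseteq\mathcal J$, the choice of $\tau$ gives

$$W_J(s)-W_J(\tau)\le W(s)-W(\tau)\le S[s,\tau).$$

So for the supply $S$ and a common deadline at least $t$, it suffices to check (F1) for $s\in[\tau,t]$. Let $J$ attain $\nu_t(N)$. Then $J\subseteq\mathcal J$ and $W_J(s)\le N[s,t)$ for all $s\le t$.

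(a) For $s\in[\tau,t]$, we have $W_J(s)\le S[s,t)+g\le S[s,t')$.

(b) Let $R=\mathcal J\setminus J$, so that $W_R(s)\ge W(s)-N[s,t)$. It suffices to find $R_2\subseteq\mathcal J$ with $|R_2|\le|R|$ and

$$W_{R_2}(s)\ge W(s)-S[s,t)\qquad(\tau\le s\le t), \tag{5}$$

since $\mathcal J\setminus R_2$ then satisfies (F1).

Form $R_1$ by adding to $R$ the $g$ latest jobs of $J$, or all of $J$ if it has fewer. For $s\in[\tau,t]$, either $W_{R_1}(s)=W(s)$ or $W_{R_1}(s)\ge W_R(s)+g$. Hence $R_1$ satisfies (5).

Put $w=W(\tau)-S[\tau,t)\ge0$. By hypothesis, the total size of $R_1$ is at least $W_R(\tau)\ge w+kg$, so $|R_1|\ge g$. Form $R_2$ by removing the $g$ earliest jobs of $R_1$. Then $|R_2|\le|R|$, and $R_2$ has total size at least $w$.

Fix $s\in[\tau,t]$. If no removed job arrives at or after $s$, then $W_{R_2}(s)=W_{R_1}(s)$. Otherwise every job of $R_2$ arrives at or after $s$, and $W_{R_2}(s)\ge w\ge W(s)-S[s,t)$. In both cases (5) holds. ∎

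### B. Step 2: Coupling Arguments

By duality for (1), there is a function $h$ such that

$$\Delta(y,v):=\mu+h(y)-r(y,v)-\sum_zp(z\mid y,v)h(z)\ge0, \tag{6}$$

with equality on the support of every optimal solution. Fix $B\ge1$ with $\max h-\min h\le B$.

Assume now that the system is regular. The Goldman–Tucker theorem [19] gives optimal primal and dual solutions with $\chi+\Delta>0$ in every coordinate. The primal solution is unique. We can therefore choose $h$ and $\delta>0$ so that

$$\Delta(y,v)=0\ \text{ if }y\in\mathcal R\text{ and }v=\phi(y),\qquad \Delta(y,v)\ge\delta\ \text{ otherwise}.$$

Let $p_\phi$ be the transition matrix of $\phi$ on $\mathcal R$. It is irreducible and aperiodic, so there are $\ell\ge1$ and $\alpha>0$ with $p_\phi^\ell(y,z)\ge\alpha$ for all $y,z\in\mathcal R$. Put

$$\eta=\frac{\delta\alpha}{2\ell},\qquad \theta=\frac{4\eta}{B^2}.$$

**Construction.** Run $\pi$, with configurations $Y_u$ and actions $A_u$. Let $\mathcal G_u$ be its history through the action in slot $u$, and let $\mathcal G$ be the $\sigma$-field of its entire run. Let $\zeta_0,\zeta_1,\dots$ be independent uniform variables, independent of $\mathcal G$.

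Start a second configuration process at $Y'_0=y_0$. Call slot $u$ *locked* if $Y_u=Y'_u$ and $A_u=\phi(Y'_u)$.

- In a locked slot, set $I_u=0$ and $Y'_{u+1}=Y_{u+1}$.
- In any other slot, set $I_u=1$ and use $\zeta_u$ to draw $Y'_{u+1}$ from $p_\phi(Y'_u,\cdot)$.

Then $Y'$ is a Markov chain with matrix $p_\phi$ relative to $\mathcal F_u=\mathcal G_u\vee\sigma(\zeta_0,\dots,\zeta_{u-1})$. We use it as the configuration process of the CR policy. Any details of that policy's run not determined by $Y'$ are drawn from their conditional law given $Y'$. Let $\mathcal H=\sigma(Y'_0,Y'_1,\dots)$.

The two policies have supplies $N_u=r(Y_u,A_u)$ and $S_u=r(Y'_u,\phi(Y'_u))$. Put $\Delta_u=\Delta(Y_u,A_u)$ and

$$\xi_u=h(Y_{u+1})-\mathbb E[h(Y_{u+1})\mid\mathcal F_u],\qquad \xi'_u=h(Y'_{u+1})-\mathbb E[h(Y'_{u+1})\mid\mathcal F_u].$$

By (6),

$$N_u=\mu+h(Y_u)-h(Y_{u+1})+\xi_u-\Delta_u,\qquad S_u=\mu+h(Y'_u)-h(Y'_{u+1})+\xi'_u. \tag{7}$$

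Azuma's inequality gives, for every finite $\mathcal F$-stopping time $s$ and every integer $x\ge0$,

$$\Pr\big[S[s,s+x)<\mu x/2\big]\le Ke^{-cx}. \tag{8}$$

In a locked slot, $\xi_u=\xi'_u$ and $\Delta_u=0$. Summing (7) therefore gives

$$\Lambda[s,t)\le\Gamma[s,t)+Z_t\qquad(s\le t), \tag{9}$$

where

$$\Gamma[s,t)=\sum_{u=s}^{t-1}I_u(\xi_u-\eta),\qquad Z_t=2B+\max_{0\le s\le t}\sum_{u=s}^{t-1}\big[I_u(\eta-\xi'_u)-\Delta_u\big].$$

The next two lemmas control $\Gamma$ given $\mathcal H$, and $Z_t$ given $\mathcal G$.

**Lemma 2.** *For $0\le\lambda\le\theta$,*

$$\mathbb E\big[e^{\lambda I_u(\xi_u-\eta)}\mid\mathcal F_u\vee\mathcal H\big]\le e^{-\lambda\eta I_u/2}.$$

*Proof.* Let $f$ be a bounded function of $(Y'_s)_{s>u}$. By the Markov property, $\mathbb E[f\mid\mathcal F_{u+1}]=\tilde f(Y'_{u+1})$ for some function $\tilde f$. On $\{I_u=1\}\in\mathcal F_u$, the variables $Y_{u+1}$ and $Y'_{u+1}$ are independent given $\mathcal F_u$. Hence

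$$\mathbb E[I_u\xi_uf\mid\mathcal F_u]=\mathbb E[I_u\xi_u\tilde f(Y'_{u+1})\mid\mathcal F_u]=0.$$

Since $Y'_0,\dots,Y'_u$ are $\mathcal F_u$-measurable, this shows that $\mathbb E[I_u\xi_u\mid\mathcal F_u\vee\mathcal H]=0$.

Given $\mathcal F_u$, the variable $\xi_u$ lies in an interval of length $B$. Hoeffding's lemma bounds the expectation in the statement by $\exp\{I_u(\lambda^2B^2/8-\lambda\eta)\}$. Finally, $\lambda B^2/8\le\eta/2$. ∎

**Lemma 3.** *For every $t$ and $x\ge0$, $\Pr[Z_t>x\mid\mathcal G]\le Ke^{-cx}$ almost surely.*

*Proof.* Condition on $\mathcal G$, and reveal $\zeta_0,\zeta_1,\dots$ in order. In this filtration the variables $I_u\xi'_u$ are martingale differences.

Call $u$ a *deviation* if $\Delta_u>0$. The deviations before $t$ are now fixed times $u_1>u_2>\cdots$. Put $u_0=t$, and call $[u_j,u_{j-1})$ stretch $j$. All slots before the first deviation are locked. Within a stretch, once a slot is locked, so are all later slots. Let $M_j$ be the number of unlocked slots in stretch $j$.

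Suppose $u$ is unlocked and $u+\ell$ lies in the same stretch. Then $Y_{u+\ell}$ is a fixed element of $\mathcal R$. The $p_\phi$-chain started at $Y'_u$ and driven by $\zeta_u,\zeta_{u+1},\dots$ agrees with $Y'$ up to the first locked slot. It equals $Y_{u+\ell}$ at time $u+\ell$ with probability at least $\alpha$. So slot $u+\ell$ is locked with conditional probability at least $\alpha$.

Write $\Pr_j$ and $\mathbb E_j$ for conditioning on $\mathcal G$ and on the past at time $u_j$. We have shown that

$$\Pr\nolimits_j[M_j>i\ell]\le(1-\alpha)^i,\qquad \mathbb E_jM_j\le\ell/\alpha.$$

Let $Q_j=\sum_{u\in\text{stretch }j}I_u(\eta-\xi'_u)-\delta$. Then

$$\mathbb E_jQ_j\le\eta\ell/\alpha-\delta=-\delta/2,\qquad |Q_j|\le(B+\eta)M_j+\delta.$$

By $e^z\le1+z+z^2e^{|z|}$ and the geometric tail of $M_j$, there is a $\lambda>0$, depending only on the servers, such that

$$\mathbb E_je^{\lambda Q_j}\le e^{-\lambda\delta/4},\qquad \mathbb E_je^{\lambda(B+\eta)M_j}\le2.$$

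If $s$ lies in stretch $j$, the sum in the definition of $Z_t$ is at most $(B+\eta)M_j+Q_{j-1}+\dots+Q_1$. Slots before the first deviation contribute nothing. Conditioning successively at $u_1,u_2,\dots,u_j$ gives

$$\mathbb E\big[e^{\lambda(Z_t-2B)}\mid\mathcal G\big]\le1+2\sum_{j\ge1}e^{-\lambda\delta(j-1)/4}.$$

Markov's inequality finishes the proof. ∎

### C. Step 3: Comparison at a Fixed Time

**Lemma 4.** *For all integers $t\ge0$ and $x\ge1$,*

$$\Pr[\nu_{t+x}(S)<\nu_t(N)]\le Kke^{-cx}.$$

*Proof.* Put $z=\mu x/2$, and take $\tau$ and $g$ as in Step 1. By (8) and Lemma 3, outside an event of probability $Ke^{-cx}$ we have $S[t,t+x)\ge z$ and $Z_t\le z/2$. Suppose these two inequalities hold and $\nu_{t+x}(S)<\nu_t(N)$. By Lemma 1,

$$g>z\qquad\text{and}\qquad\Lambda[\tau,t)>-kg.$$

Let $G=\max_{\tau\le s\le t}\Gamma[s,t)$. By (9), $G\ge g/2\ge z/2$ and

$$\Gamma[\tau,t)\ge-(k+\tfrac12)g\ge-3kG.$$

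Let $s$ be the last time at which $G$ is attained. Since $G>0$, we have $s<t$ and $I_s=1$. Moreover, $\Gamma[\tau,s)\ge-4kG$. With $\lambda=\theta/(8k)$, it follows that

$$\Sigma:=\sum_{u=\tau}^{t-1}I_u\exp\big\{\lambda\Gamma[\tau,u)+\theta\Gamma[u,t)\big\}\ge e^{\theta G/2}\ge e^{\theta z/4}. \tag{10}$$

Now condition on $\mathcal H$. This fixes $\tau$, because $\tau$ depends only on $S$ and $\mathcal I$. Put $E_u=e^{\lambda\Gamma[\tau,u)}$. Lemma 2 gives

$$\mathbb E[e^{\theta\Gamma[u,t)}\mid\mathcal F_u\vee\mathcal H]\le1,\qquad \mathbb E[E_u-E_{u+1}\mid\mathcal F_u\vee\mathcal H]\ge(1-e^{-\lambda\eta/2})I_uE_u.$$

The second inequality telescopes, and $E_\tau=1$. Hence

$$\mathbb E[\Sigma\mid\mathcal H]\le\mathbb E\Big[\sum_{u=\tau}^{t-1}I_uE_u\,\Big|\,\mathcal H\Big]\le\frac1{1-e^{-\lambda\eta/2}}\le Kk.$$

By Markov's inequality, (10) has probability at most $Kke^{-\theta z/4}$. ∎

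### D. Proofs of the Main Results

Under a CR policy, let $U_i$ be the first time, not before $V_{(i)}$, by which all tasks started before $V_{(i)}$ are completed. Then $C_{(i)}\le U_i$. At most $m$ tasks are in service at any time, so (A2) gives

$$\Pr[U_i-V_{(i)}>x]\le Ke^{-cx},\qquad \Pr[C_i-V_i>x]\le Ke^{-cx}. \tag{11}$$

It thus suffices to prove the tail bounds for integer $x\ge1$, with $V$ in place of $C$ for the CR policy.

**Proof of (2).** Suppose $V_{(i)}(P)>C_{(i)}(\pi)+x$, and put $t=C_{(i)}(\pi)$. By (F2), $\nu_{t+x}(S)<i\le\nu_t(N)$. At most $m$ jobs are completed at the same time. Therefore

$$\sum_i\Pr[V_{(i)}(P)>C_{(i)}(\pi)+x]\le m\sum_t\Pr[\nu_{t+x}(S)<\nu_t(N)]. \tag{12}$$

Let $\mathcal T$ be the finite set of times $t$ such that, for some $s<t$, the jobs arriving in $[s,t)$ have total size greater than $\mu(t-s)/2$. Take the largest $t\in\mathcal T$ with such an $s$, then the largest element of $\mathcal T$ that is at most $s$, and so on. The intervals $(s,t]$ cover $\mathcal T$, and the intervals $[s,t)$ are disjoint. Hence $|\mathcal T|\le2nk/\mu$. By Lemma 4, these times contribute at most $Knk^2e^{-cx}$ to (12).

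Let $t\notin\mathcal T$. If $\nu_{t+x}(S)<\nu_t(N)$, the jobs arriving before $t$ have no schedule for $S$ with deadline $t+x$. By (F1), some $a_j<t$ then satisfies

$$S[a_j,t+x)<\mu(t-a_j)/2.$$

By (8), this has probability at most $Ke^{-c(t+x-a_j)}$. The sum over $j$ and $t>a_j$ is at most $Kne^{-cx}$.

Together with (11), this proves (2), and also (2) with $U_i$ in place of $C_{(i)}(P)$. ∎

**Proof of (3) and Theorem 3.** Write $t_i=C_i(\pi)$. Each $t_i$ is $\mathcal G$-measurable and is an $\mathcal F$-stopping time. By Lemma 2, $e^{\theta\Gamma[a_i,t)}$ is a nonnegative supermartingale in $t\ge a_i$. Apply its maximal inequality, Lemma 3, and (8). Outside an event of probability $Kne^{-cx}$, all $i$ satisfy

$$\sup_{t\ge a_i}\Gamma[a_i,t)\le\frac{\mu x}4,\qquad Z_{t_i}\le\frac{\mu x}4,\qquad S[t_i,t_i+x)\ge\frac{\mu x}2.$$

By (9), we then have $N[a_j,t_i)\le S[a_j,t_i+x)$ whenever $a_j\le t_i$.

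The jobs that arrive at or after $a_j$ and are completed by $t_i$ under $\pi$ have total size at most $N[a_j,t_i)$. There are no such jobs if $a_j>t_i$. So (F1) gives a schedule for $S$ with $V_i\le C_i(\pi)+x$ for all $i$. Now (F2) and (11) give (3), and (F3) and (11) give the tail bound of Theorem 3. Integrating that bound gives the gap in the mean. ∎

**Proof of Theorem 2.** The sum of the completion times does not depend on their order. By (2) and (3), the gap is at most

$$\int_0^\infty\min\{1,K(k\wedge n)^2e^{-cx}\}\,dx=\frac{1+\ln K+2\ln(k\wedge n)}c.\qquad∎$$

**Proof of Corollary 1.** Jobs of equal size are assigned in order of arrival, so $C_i(P)\le U_i$. With $G_i=(U_i-C_{(i)}(\pi))^+$, we have

$$C_i(P)-a_i\le C_{(i)}(\pi)-a_i+G_i.$$

Since the $a_i$ are increasing and $|\cdot|^p$ is convex,

$$\sum_i|C_{(i)}(\pi)-a_i|^p\le\sum_i(C_i(\pi)-a_i)^p.$$

Choose $i$ uniformly at random. By the version of (2) with $U_i$, the variable $G_i$ is stochastically smaller than $c^{-1}\ln(Kk^2)$ plus an exponential variable of rate $c$. Its $L^p$ norm is thus at most $(\ln(Kk^2)+p)/c$. Minkowski's inequality completes the proof. ∎

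## Appendix B: Proof of Theorem 4

Inequality (6) and the first identity in (7) do not need regularity. By optional stopping, every policy satisfies

$$\mathbb E\big[N[s,T)\mid\mathcal G_s\big]\le\mu\,\mathbb E[T-s\mid\mathcal G_s]+B \tag{13}$$

for stopping times $T\ge s$ of finite mean. Under an optimal rule, the reverse inequality holds with $-B$ in place of $B$. We may assume that the delays under $\pi$ have finite means.

**A family of instances.** Let job 1 have size $\kappa\le k$ and arrive at time $0$. Let the other $n-1$ jobs have size $\beta\le\kappa$ and arrive at a time $t_0=O(k)$. Put

$$\rho=(\kappa-N[0,t_0))^+,\qquad w_j=(j-1)\beta+\rho\wedge\beta.$$

Job 1 has at least $\rho$ unassigned tasks at time $t_0$. So for $2\le j\le n$, every policy starts at least $w_j$ tasks in $[t_0,V_{(j)})$. By (13),

$$\mathbb EC_{(j)}\ge t_0+\mathbb Ew_j/\mu-O(1).$$

Now consider FUT-CR with an optimal rule $\phi$. For $2\le j<n$, $V_{(j)}$ is the first time at which the supply since $t_0$ reaches $w_j$, and the overshoot is at most $m$. For $j=n$, at most $\kappa$ further tasks are needed. Also $\mathbb EV_{(1)}\le\mathbb EV_{(2)}=O(k)$. By the reverse of (13), together with (11) and $n\ge k$,

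$$\mathbb E[D_{\rm avg}(\pi)]-\mathbb E[D_{\rm avg}(\text{FUT-CR})]\ge\frac{n-1}{n\mu}\big(\mathbb E_\pi[\rho\wedge\beta]-\mathbb E_\phi[\rho\wedge\beta]\big)-O(1). \tag{14}$$

**Two instances with the same past.** Let the optimal rules $\phi_1,\phi_2$ have variances $\sigma_1^2<\sigma_2^2$. Let $X$ be standard normal. Fix $b_0$ so large that

$$\varepsilon:=\mathbb E[(\sigma_2X^+)\wedge b_0]-\sigma_1\mathbb EX^+>0.$$

Put

$$T=\lfloor k/(2\mu)\rfloor,\qquad b=\lceil b_0\sqrt T\rceil,\qquad \kappa=\lceil\mu T\rceil+b,\qquad T'=T+\lceil b/\mu\rceil.$$

Then $\kappa\le k$ for large $k$, and $\kappa=\mu T'+O(1)$. Instance 1 has $(t_0,\beta)=(T,b)$. Instance 2 has $(t_0,\beta)=(T',\kappa)$.

Since $\pi$ is non-anticipative, $R=\kappa-N[0,T)$ has the same law in both instances. By (13), $\mathbb ER\ge b-B$. In instance 1, $\rho\wedge\beta=R^+\wedge b$. In instance 2, conditional Jensen's inequality and (13) give

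$$\mathbb E_\pi[\rho\wedge\beta]=\mathbb E\big(R-N[T,T')\big)^+\ge\mathbb E(R-b)^+-O(1).$$

Because $(R^+\wedge b)+(R-b)^+\ge R$, the two values of $\mathbb E_\pi[\rho\wedge\beta]$ sum to at least $b_0\sqrt T-O(1)$.

Compare $\pi$ with $\phi_2$ in instance 1 and with $\phi_1$ in instance 2. Apply the central limit theorem for finite Markov chains. Expectations converge because the normalized supplies have bounded second moments. The two values of $\mathbb E_\phi[\rho\wedge\beta]$ are

$$\sqrt T\big(b_0-\mathbb E[(\sigma_2X^+)\wedge b_0]+o(1)\big)\qquad\text{and}\qquad\sqrt T\big(\sigma_1\mathbb EX^++o(1)\big).$$

Their sum is $(b_0-\varepsilon+o(1))\sqrt T$. By (14), the gaps of $\pi$ on the two instances sum to at least $(\varepsilon/\mu-o(1))\sqrt T$. One of them is at least $c\sqrt k$. ∎

## Appendix C: Proof of Proposition 1

In every slot all busy servers can finish together. So each deterministic map has a single recurrent class, which is aperiodic, contains $y_0$, and does not depend on the parameters. The rate $\mu_\phi$ of a rule is a rational function of the parameters. A rule that starts no task at $y_0$ has rate zero and is never optimal. There are finitely many other rules, so it suffices to show that any two of them have different rate functions.

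Follow two different rules from $y_0$. They take different actions at some configuration $y$ that is recurrent for both. Only one action at $y$ can leave all servers idle, so one of the rules, say $\phi$, leaves a server busy. Let $z\ne y_0$ be the configuration reached if no server then finishes.

In the law attached to $(y,\phi(y))$, move mass from "all finish" to "none finishes". The rate of the other rule does not change. By the Poisson equation, the derivative of $\mu_\phi$ is the stationary probability of $y$ times

$$H=\mathbb E_z\sum_{u<T_0}\big(r(Y_u,\phi(Y_u))-\mu_\phi\big),$$

where $T_0$ is the hitting time of $y_0$. It remains to show that $H$ is not identically zero.

Consider the following boundary parameters. At $y_0$, all busy servers finish with probability one. Elsewhere, all finish with probability $1/(2m)$, and otherwise none does. Then $\mu_\phi\ge1$. Starting from $z$, we have $T_0\ge1$, and at most $m$ tasks are started before $T_0$. From the first start, if there is one, the mean time until $T_0$ is $2m$. Hence $H<0$. By continuity, $H<0$ also at nearby parameters with full support. ∎
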